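# The Number of Solutions of Ellipsoid by Points Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ellipse of fixed shape can be placed through three points in at most six ways, and exact algorithms for covering by rotated ellipses rely on this bound. We ask for the corresponding number for a non-spherical ellipsoid in $\mathbb R^d$, given as many points as it has degrees of freedom. For generic points, we prove that there are exactly $(k+1)\delta$ complex placements, where $k$ is the number of distinct semi-axes and $\delta$ is the degree of an isospectral variety of symmetric matrices. This equals $(d+1)!$ when the semi-axes are distinct and $3\cdot2^{d-1}$ for spheroids. In both cases, the placements cannot be expressed by radicals. We construct instances in which all placements are real, for every spheroid and, in every dimension, for a nonempty open set of shapes with distinct semi-axes. In space, the resulting sharp bounds for generic points are 24 ellipsoids through six points and 12 spheroids through five.

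**Keywords:** Covering, Ellipsoids, Real Enumerative Geometry

## 1. Introduction

The Ellipse by Three Points Problem (E3P) asks for every center and angle of rotation that put three given points on an ellipse of fixed shape. It was introduced in [1], where it supplies the candidate locations of an exact algorithm for maximum covering by rotated ellipses, a problem from [2]. In [1], E3P is shown to have at most six solutions, and examples with six are displayed. That argument uses a trigonometric polynomial in the single angle of rotation, so it is confined to the plane.

The closest results we know in higher dimensions concern surfaces of revolution. In [3], it is proved that at most 12 circular cylinders of a given radius pass through four non-collinear points, and that 12 is attained. In [4], this is extended to the sharp bound $3\cdot2^{d-1}$ for lines tangent to $2d-2$ general spheres in $\mathbb R^d$. In [5], cylinders, cones and quadrics of revolution through given points are counted, with their shape left free. On the algebraic side, the additive inverse eigenvalue problem has $d!$ solutions generically [6], and varieties of symmetric matrices with prescribed spectrum are studied in [7, 8]. We have not found a count for ellipsoids with prescribed semi-axes and an unknown center.

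This work treats that problem in every dimension. We find its number of complex solutions for every non-spherical shape (Theorem 1). We show that this number is attained over the reals for all spheroids and for an open set of shapes with distinct semi-axes (Theorem 2). Dimension three turns out to be exceptional: the symmetric construction that works in every other dimension degenerates there, and a different instance is needed. We then rule out formulas in radicals for these two families (Theorem 3) and return to covering (Theorem 4).

## 2. Definition

Fix $d\ge2$ and semi-axes $a_1,\dots,a_d>0$, not all equal. Let $\lambda_i=a_i^{-2}$ and $\chi(t)=\prod_i(t-\lambda_i)$. Let $\sigma_1,\dots,\sigma_k$ be the distinct values of the $\lambda_i$, with multiplicities $m_1\ge\dots\ge m_k$. The ellipsoid is a *spheroid* if the multiplicities are $(d-1,1)$.

Let $\mathcal I$ be the set of complex symmetric matrices similar to $\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Similar complex symmetric matrices are orthogonally similar [9, Ch. XI, Theorem 4]. Hence $\mathcal I$ is an orbit of $O(d,\mathbb C)$, and also of $SO(d,\mathbb C)$, since a coordinate reflection fixes a diagonal matrix. It is a closed, smooth, irreducible variety of dimension

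$$\ell=\tfrac12\Big(d^2-\sum_j m_j^2\Big)\ge1.$$

We denote its degree by $\delta$.

For a polynomial $F(x)=x^TAx+2b^Tx+c$ with $A$ symmetric and invertible, let

$$r(F)=b^TA^{-1}b-c.$$

Then $F(x)=(x-q)^TA(x-q)-r(F)$, where $q=-A^{-1}b$ is the center. A *placement* is a polynomial $F$ with $A\in\mathcal I$ and $r(F)=1$. The placements form a variety $X\cong\mathcal I\times\mathbb C^d$ of dimension

$$N=d+\ell.$$

The real placements correspond bijectively to the congruent copies $\{F\le0\}$ of the ellipsoid. For distinct semi-axes $N=\binom{d+1}2$, and for spheroids $N=2d-1$.

**Definition 1.** An instance of the Ellipsoid by $N$ Points Problem (ENP) is a list $\mathcal P$ of $N$ points. A *solution* is a placement that vanishes on $\mathcal P$. It is *regular* if the $N$ equations $F(p)=0$, $p\in\mathcal P$, have an invertible Jacobian on $X$ at that placement.

A property holds for *generic* instances if it holds outside a proper algebraic subset of $(\mathbb C^d)^N$. It then holds for almost every real instance.

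### 2.1. Scaling and regularity

Let $L$ be the linear space of polynomials of degree at most two that vanish on $\mathcal P$. We will use two observations.

First, the condition $r=1$ may be replaced by $r=r_0$ for any $r_0>0$. The map $F(x)\mapsto F(\sqrt{r_0}\,x)/r_0$ preserves $A$ and divides $r$ by $r_0$, so this only rescales the instance. If $F$ is real, $A$ is positive definite and $F$ has two real zeros, then $r(F)>0$ automatically.

Second, suppose that the semi-axes are distinct and $\dim L=d+1$. The solutions are then the members of $L$ that satisfy the $d+1$ equations

$$\det(tI-A)=\chi(t),\qquad r(F)=r_0. \tag{1}$$

A solution $F$ is regular exactly when $T_FX\cap L=0$. This holds whenever (1) has an invertible Jacobian on $L$.

## 3. Counting the solutions of ENP

In this section, we eliminate the center and show that the remaining system has no solutions at infinity. The elimination follows the pattern used for tangent lines in [4].

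### 3.1. Transforming ENP into a matrix problem

Write $\mathcal P=(p_0,\dots,p_{N-1})$, translate so that $p_0=0$, and assume that $p_1,\dots,p_d$ is a basis. The equations of these $d+1$ points give $c=0$ and $2b^Tp_i=-p_i^TAp_i$. They determine $b$ as a linear function $b(A)$. Put

$$F_A(x)=x^TAx+2b(A)^Tx.$$

Let $\mu(t)=\prod_j(t-\sigma_j)$ and $g(t)=(1-\mu(t)/\mu(0))/t$. The polynomial $g$ has degree exactly $k-1$, and $A^{-1}=g(A)$ on $\mathcal I$. Therefore ENP is equivalent, with multiplicities, to the system

$$A\in\mathcal I,\qquad F_A(p_i)=0\quad(d<i<N),\qquad b(A)^Tg(A)\,b(A)=1. \tag{2}$$

It consists of $\ell-1$ homogeneous linear equations and one equation whose terms of degree $k+1$ are a nonzero multiple of

$$h(A)=b(A)^TA^{k-1}b(A).$$

### 3.2. Solutions at infinity

Let $K$ be the affine cone over the part at infinity of the projective closure of $\mathcal I$. Its elements are the limits of sequences $t_iA_i$ with $A_i\in\mathcal I$ and $t_i\to0$. Each irreducible component of $K$ has dimension $\ell$.

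**Lemma 1.** *Every component of $K$ contains a matrix $A$ with $A^{k-1}\ne0$.*

*Proof.* Let $A=\lim t_iA_i\in K$. For $j\le k$,

$$A^j=\lim t_i^j(A_i-\sigma_1I)\cdots(A_i-\sigma_jI),$$

so $\dim\ker A^j\ge m_1+\dots+m_j$. In particular, $A^k=0$.

Put $\nu_j=\dim\ker A^j-\dim\ker A^{j-1}$. The partial sums of $\nu_j-m_j$ are nonnegative, and the total is zero. Since the $m_j$ are nonincreasing, summation by parts gives $\sum m_j(\nu_j-m_j)\ge0$. Hence

$$\sum\nu_j^2-\sum m_j^2\ \ge\ \sum(\nu_j-m_j)^2.$$

If $A^{k-1}=0$, then $\nu_k=0\ne m_k$, and so $\sum\nu_j^2>\sum m_j^2$.

We now compute the dimension of the orthogonal orbit of $A$, as in [10]. The centralizer of the nilpotent matrix $A$ has dimension $\sum\nu_j^2$, so the map $Z\mapsto AZ-ZA$ has rank $d^2-\sum\nu_j^2$. This map exchanges symmetric and skew matrices. Its two restrictions are adjoint up to sign for the trace form, so they have equal rank. The orbit therefore has dimension $\frac12(d^2-\sum\nu_j^2)$.

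There are finitely many nilpotent Jordan types, and the symmetric matrices of each type form one orbit. Thus $\{A\in K:A^{k-1}=0\}$ is contained in a finite union of orbits of dimension less than $\ell$. It cannot contain a component of $K$. □

**Lemma 2.** *For a generic instance, the only $A\in K$ with $h(A)=0$ and $F_A(p_i)=0$ for all $d<i<N$ is $A=0$.*

*Proof.* Fix a component of $K$ and a matrix $A$ in it with $A^{k-1}\ne0$. Since $k\ge2$, we have $A\ne0$.

If $x^TAx+2b^Tx$ is reducible, then $b^Tx$ is a multiple of a linear factor of $x^TAx$. This confines $b$ to at most two lines. As $d\ge2$, we can choose $b$ so that this polynomial is irreducible and $b^TA^{k-1}b\ne0$.

An irreducible quadric lies in no hyperplane, so its zero set contains a basis $p_1,\dots,p_d$. For that basis, $b(A)=b$ and $h(A)\ne0$. Since $h(A)$ is a rational function of the basis, it is nonzero for a generic basis. Applying this to each component, we obtain a basis for which the cone $K\cap\{h=0\}$ has dimension at most $\ell-1$.

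The polynomial $F_A$ is nonzero whenever $A\ne0$. Hence, on any given cone of positive dimension, the equation $F_A(p)=0$ lowers the dimension for generic $p$. After $\ell-1$ successive choices of $p$, only the origin remains.

This gives one instance with the stated property. The property is Zariski open, because it says that a projective set is empty. □

### 3.3. The number of solutions

**Theorem 1.** *For every non-spherical shape, a generic instance of ENP has exactly $(k+1)\delta$ complex solutions, all regular. No instance has more than $(k+1)\delta$ regular solutions. This number is $(d+1)!$ for distinct semi-axes and $3\cdot2^{d-1}$ for spheroids.*

*Proof.* By Lemma 2, for a generic instance the homogenization of (2) has no solution at infinity on the closure of $\mathcal I$. Its solution set is therefore finite. By Bézout's theorem, it has $(k+1)\delta$ points counted with multiplicity.

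Consider

$$Y=\{(F,\mathcal P):F\in X,\ F|_{\mathcal P}=0\}.$$

The gradient of a placement does not vanish on its zero set, so $Y$ is smooth of dimension $Nd$. The non-regular solutions are the critical points of the projection $Y\to(\mathbb C^d)^N$. By generic smoothness, a generic instance has only regular solutions, and these have multiplicity one.

Regular solutions of any instance persist under small perturbations, by the implicit function theorem. Perturbing to a generic instance gives the upper bound.

For distinct semi-axes, $k=d$ and $\mathcal I$ is defined by the coefficients of $\det(tI-A)=\chi(t)$. These have degrees $1,\dots,d$, so $\delta\le d!$. The linear space of diagonal matrices meets $\mathcal I$ in exactly $d!$ points, so $\delta=d!$.

For spheroids, $k=2$ and $\mathcal I$ is affinely isomorphic to $\{\omega\omega^T:\omega^T\omega=1\}$. The closure of this set is a quadratic Veronese variety, of degree $2^{d-1}$. □

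For $k=2$, the degree $\delta$ is computed for all multiplicities in [7]. For example, for $d\ge3$ and multiplicities $2$ and $d-2$, it is $2\binom{2d-4}{d-2}$ by [7, Corollary 4.4]. In that case ENP has $6\binom{2d-4}{d-2}$ solutions.

## 4. Instances with many real solutions

In this section, we construct real instances that attain the bound of Theorem 1. We write $e_i$ for the standard unit vectors.

### 4.1. The edge midpoints of a regular simplex

The equilateral triangle gives six solutions of E3P in [1]. Its useful generalization is the set of edge midpoints of a regular simplex, which has exactly $\binom{d+1}2$ elements. The proof uses the known description of the critical points of a polynomial as the eigenvalues of a compression [11].

**Lemma 3.** *Let $d\ne3$, and suppose that $\chi$ has an antiderivative with $d+1$ distinct real zeros. Then the edge midpoints of a regular $d$-simplex of suitable size form an instance with $(d+1)!$ real regular solutions.*

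*Proof.* By Rolle's theorem, the semi-axes are distinct. Identify $\mathbb R^d$ isometrically with the hyperplane $H=\{x\in\mathbb R^{d+1}:\sum x_i=2\}$. Take the points $e_i+e_j$, $i<j$, which are the edge midpoints of the simplex with vertices $2e_i$.

Polynomials of degree at most two on $H$ correspond to quadratic forms $x^TMx$ on $\mathbb R^{d+1}$. The conditions $M_{ii}+M_{jj}+2M_{ij}=0$ are independent, so $\dim L=d+1$. Thus $L$ consists of the linearly independently parametrized polynomials

$$F_y(x)=\sum_{i=1}^{d+1}y_i\,x_i(x_i-1),\qquad y\in\mathbb C^{d+1}.$$

Let $f(t)=\prod_i(t-y_i)$. The matrix $A$ of $F_y$ is the compression of $\operatorname{diag}(y)$ to $\{\sum x_i=0\}$. The cofactor formula for the inverse of $tI-\operatorname{diag}(y)$, applied to the unit normal of that hyperplane, gives

$$\det(tI-A)=\frac{f(t)}{d+1}\sum_i\frac1{t-y_i}=\frac{f'(t)}{d+1}. \tag{3}$$

Next, put $z_i=x_i-\frac12$. Then $F_y=\sum y_iz_i^2-\frac14\sum y_i$, and $H$ becomes $\sum z_i=(3-d)/2$. The critical value of $\sum y_iz_i^2$ subject to $\sum z_i=s$ is

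$$\frac{s^2}{\sum y_i^{-1}}=-s^2\,\frac{f(0)}{f'(0)}.$$

The critical value of $F_y$ is $-r(F_y)$, so

$$r(F_y)=\frac14\sum_iy_i+\frac{(d-3)^2}{4}\,\frac{f(0)}{f'(0)}. \tag{4}$$

By continuity, (4) holds whenever $f'(0)\ne0$, even if some $y_i$ vanishes.

By (3), the first condition in (1) fixes every coefficient of $f$ except $f(0)$. In particular, it fixes $\sum y_i$ and $f'(0)=(d+1)\chi(0)\ne0$. Since $d\ne3$, the second condition then fixes $f(0)$, by (4).

Choose $r_0$ so that $f$ is an antiderivative of $(d+1)\chi$ with distinct real zeros. By Section 2.1, $r_0>0$. The solutions are the $(d+1)!$ orderings $y$ of these zeros.

The Jacobian of (1) with respect to the coefficients of $f$ is triangular and invertible. The Jacobian determinant of those coefficients with respect to $y$ is, up to sign, a nonzero Vandermonde determinant. Hence all the solutions are regular. □

The hypothesis of Lemma 3 is an open condition on the shape. It holds for every non-circular ellipse. In any dimension, it holds when the $\lambda_i$ are the critical points of $\prod_{j=1}^{d+1}(t-j)$.

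### 4.2. An instance with twenty-four solutions

For $d=3$, the edge midpoints form a regular octahedron and the last term of (4) vanishes. The equation $r=r_0$ is then either redundant or contradictory. We use instead two parallel equilateral triangles, twisted by $30^\circ$ with respect to each other.

**Lemma 4.** *For $d=3$ and $(\lambda_1,\lambda_2,\lambda_3)=(0.01,\,1,\,1.99)$, there is a real instance with 24 real regular solutions.*

*Proof.* Use coordinates $(w,z)\in\mathbb C\times\mathbb R$, and take the six points

$$z=\pm1,\qquad w^3=-4\sqrt2\,(z+i).$$

They satisfy $|w|^2=4$ and $w^2+\sqrt2(z+i)\bar w=0$.

For each of the six points, some pair of planes contains the other five and misses that point. Thus $\dim L=4$, and the real members of $L$ are

$$F=\alpha(|w|^2-2z^2-2)+\gamma(z^2-1)+\operatorname{Re}\big[\bar\xi\,(w^2+\sqrt2(z+i)\bar w)\big],$$

with $\alpha,\gamma\in\mathbb R$ and $\xi=\xi_1+i\xi_2\in\mathbb C$. Writing $\rho=\gamma-2\alpha$, we have

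$$A=\begin{pmatrix}\alpha+\xi_1&\xi_2&\xi_1/\sqrt2\\ \xi_2&\alpha-\xi_1&-\xi_2/\sqrt2\\ \xi_1/\sqrt2&-\xi_2/\sqrt2&\rho\end{pmatrix},\qquad b=\frac1{\sqrt2}\begin{pmatrix}\xi_2\\ \xi_1\\0\end{pmatrix},\qquad c=-2\alpha-\gamma.$$

Let $u=|\xi|^2$ and $v=\operatorname{Re}\xi^3$. The elementary symmetric functions of the eigenvalues of $A$ are

$$\gamma,\qquad \alpha^2+2\rho\alpha-\tfrac32u,\qquad D=\rho(\alpha^2-u)-\tfrac12\alpha u+\tfrac12v. \tag{5}$$

Also, $b^T\operatorname{adj}(A)\,b=\frac12\rho(\alpha u+v)-\frac14u^2$. Eliminating $v$ by the formula for $D$ gives

$$r=2\gamma-\frac{(\rho\alpha-u/2)^2-\rho^2u}{D}. \tag{6}$$

Put $\tau=0.99$, so that the spectrum is $(1-\tau,1,1+\tau)$. The quantities in (5) must equal $3$, $3-\tau^2$ and $1-\tau^2$. Setting $\alpha=1+\tau t/3$ and solving successively, we get

$$\gamma=3,\qquad u=\frac{2\tau^2}{9}(3-t^2),\qquad v=\frac{2\tau^3}{27}(5t^3-9t).$$

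Consequently,

$$u^3-v^2=\frac{4\tau^6}{27}(2-t^2)(1-t^2)^2. \tag{7}$$

Equation (6) becomes $r=6-G(t)/(9(1-\tau^2))$, where

$$G(t)=(\tau^2t^2-\tau t-\tau^2)^2+(4\tau^2-3)(2\tau t-3).$$

Choose $r_0=6+100/1791$, so that $r=r_0$ reads $G(t)=-0.01$. The following are exact rational values rounded to four decimals.

| $t$ | $-1.4$ | $-1$ | $1$ | $1.25$ | $1.41$ |
|---|---|---|---|---|---|
| $G(t)+0.01$ | $0.1119$ | $-3.5935$ | $0.0513$ | $-0.0023$ | $0.0011$ |

The signs alternate, so the quartic $G+0.01$ has four simple real zeros. Each has $t^2<2$ and $t^2\ne1$, and hence $u^3>v^2$ by (7). Each zero therefore gives six values of $\xi$, namely the cube roots of $v\pm i\sqrt{u^3-v^2}$. This yields 24 real solutions.

At each of them, the Jacobian determinant of $(u,v)$ with respect to $(\xi_1,\xi_2)$ is $-6\operatorname{Im}\xi^3\ne0$. In the local coordinates $(\gamma,u,v,t)$, the three spectral equations determine $\gamma,u,v$ successively with nonzero constant coefficients. The last equation has a simple zero in $t$. Hence the solutions are regular. □

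### 4.3. Spheroids

The idea of adding a pair of opposite points in each extra dimension is taken from [4].

**Lemma 5.** *For every spheroid, there is a real instance with $3\cdot2^{d-1}$ real regular solutions.*

*Proof.* After a change of unit, $A=I+\kappa\omega\omega^T$, where $\omega^T\omega=1$, $\kappa>-1$ and $\kappa\ne0$. Take the points $\pm e_j$ for $3\le j\le d$, together with the three points $(\cos\theta,\sin\theta,0,\dots,0)$ with $3\theta\equiv0\pmod{2\pi}$.

Write $\omega=(\varrho\cos\varphi,\varrho\sin\varphi,\omega_3,\dots,\omega_d)$ with $\varrho>0$. At the three points of the triangle, $2\theta\equiv-\theta$, and so

$$(\omega^Tx)^2=\tfrac12\varrho^2\big(1+\cos(\theta+2\varphi)\big).$$

The $2d-1$ point equations are therefore equivalent to

$$c=-1-\frac{\kappa\varrho^2}2,\qquad b=-\frac{\kappa\varrho^2}4(\cos2\varphi,-\sin2\varphi,0,\dots,0),\qquad \omega_j^2=\frac{\varrho^2}2\quad(j\ge3).$$

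Together with $\omega^T\omega=1$, these give $\varrho^2=2/d$ and $\omega_j=\pm d^{-1/2}$. Using $A^{-1}=I-\frac{\kappa}{1+\kappa}\omega\omega^T$, we obtain

$$r=\Big(1+\frac{\kappa}{2d}\Big)^2-\frac{\kappa^3\cos^23\varphi}{2d^3(1+\kappa)}.$$

Choose $r_0$ so that $r=r_0$ reads $\cos^23\varphi=\frac12$. Again $r_0>0$ by Section 2.1.

There are 12 values of $\varphi$ and $2^{d-2}$ choices of signs, and $\omega$ and $-\omega$ give the same placement. This makes $3\cdot2^{d-1}$ solutions. The system is triangular and each root used is simple, so the solutions are regular. □

### 4.4. Arbitrary distinct semi-axes

**Lemma 6.** *For every shape with distinct semi-axes, there is a real instance with at least $d!$ real regular solutions.*

*Proof.* Take the points $e_i$ and $e_i+e_j$, $i<j$, in $\mathbb R^d$. Together with $0$ and the points $2e_i$, they form the standard interpolation set for polynomials of degree two, so $\dim L=d+1$. With $s=\sum x_i$, the members of $L$ are

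$$\sum_iy_i\,x_i(x_i-1)+\eta\,(s-1)(s-2).$$

Let $\eta=0$ and let $y$ be any of the $d!$ orderings of the $\lambda_i$. The center is $(\frac12,\dots,\frac12)$, and $r=\frac14\sum\lambda_i$ for every ordering.

A first-order variation $(\dot y,\dot\eta)$ preserves the spectrum exactly when $\dot y_i=-\dot\eta$ for all $i$. The variation of $r$ is minus the variation of the polynomial at its center. In that case it equals

$$\tfrac14\sum\dot y_i-\big(\tfrac d2-1\big)\big(\tfrac d2-2\big)\dot\eta=-\tfrac14(d^2-5d+8)\,\dot\eta.$$

Since $d^2-5d+8>0$, the Jacobian of (1) is invertible. □

**Theorem 2.** *Let $d\ge2$.*

1. *For a nonempty open set of shapes with distinct semi-axes, there is a nonempty open set of real instances with exactly $(d+1)!$ real solutions. For $d=2$, this holds for every non-circular ellipse.*
2. *For every spheroid, there is a nonempty open set of real instances with exactly $3\cdot2^{d-1}$ real solutions.*
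3. *For every shape with distinct semi-axes, there is a nonempty open set of real instances with at least $d!$ real solutions.*

*Proof.* Real regular solutions persist under small real perturbations of the points. For distinct semi-axes, they also persist under small perturbations of the shape. Apply this to Lemmas 3–6, and restrict to the generic instances of Theorem 1, which have at most $(k+1)\delta$ solutions. □

In [1], six solutions of E3P were found only for equilateral triangles, and the matter was left for future work. By Theorem 2, every non-circular ellipse has scalene instances with six solutions.

For $d\ge3$, we have not determined whether *every* shape with distinct semi-axes attains $(d+1)!$ real solutions. We also leave open the real count for the remaining patterns of multiplicities.

## 5. Solving ENP by radicals

In [1], a symmetry lowers the degree of E3P from twelve to six, and the remaining equation is solved numerically. In this section, we show that no further reduction of this kind exists.

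Let $\Gamma$ be the group of permutations of the solutions of a generic instance obtained by moving the points along loops. We use two facts from [12]. First, $\Gamma$ is the Galois group of the problem over the field of complex rational functions of the points. Second, $\Gamma$ is 2-transitive exactly when the variety

$$Z=\{(F,F',\mathcal P):F\ne F'\in X,\ F|_{\mathcal P}=F'|_{\mathcal P}=0\}$$

has a single irreducible component that dominates the space of instances.

**Lemma 7.** *If $d\ge3$, then $\Gamma$ is 2-transitive.*

*Proof.* We first show that a generic pair of placements has an irreducible intersection. Number the axes so that $\lambda_1\ne\lambda_2$, and let $F=\sum\lambda_ix_i^2-1$. Obtain $F'$ from $F$ by a small rotation $\theta\neq0$ in the $(x_1,x_2)$-plane and a small translation $s\ne0$ along the $x_3$-axis.

Let $M,M'$ be the $4\times4$ matrices of these quadrics restricted to the projective space $\mathbb P^3$ spanned by the first three axes. The matrix $M^{-1}M'$ splits into two $2\times2$ blocks of determinant one, with traces

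$$2+\frac{(\lambda_1-\lambda_2)^2}{\lambda_1\lambda_2}\sin^2\theta\qquad\text{and}\qquad2-\lambda_3s^2.$$

Its four eigenvalues are therefore distinct, and the same holds for a generic pair in $X\times X$.

Two quadrics in $\mathbb P^3$ with this property meet transversally in a smooth irreducible curve [13, Proposition 2.1]. Every component of the intersection of the two quadrics in $\mathbb P^d$ meets $\mathbb P^3$ in dimension at least one, so it contains that curve. By transversality along the curve, there is only one component.

Now, distinct placements define distinct irreducible quadrics. The fibers of $Z\to X\times X$ thus have dimension at most $N(d-2)$, and $\dim Z\le2N+N(d-2)=Nd$. A component that dominates the instances has dimension $Nd$, so it also dominates $X\times X$. The generic fiber is the $N$-th power of an irreducible variety, so there is only one such component. □

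**Lemma 8.** *If $d=2$, then $\Gamma=S_6$.*

*Proof.* Let $\psi$ be twice the angle of the major axis, so that $y=e^{i\psi}$ identifies $\mathcal I$ with $\mathbb C^*$. Let $\psi_0,\psi_1,\psi_2$ be twice the direction angles of the sides of a real triangle.

As in [1], apply the circumradius formula in the norm defined by $A$. The conic with matrix $A$ through the three vertices then has

$$r=C\prod_{j=0}^2\big(1-\varepsilon\cos(\psi-\psi_j)\big),\qquad\varepsilon=\frac{|\lambda_1-\lambda_2|}{\lambda_1+\lambda_2},$$

where $C>0$ does not depend on $\psi$. This Laurent polynomial in $y$ defines a proper map $r:\mathbb C^*\to\mathbb C$ of degree six, with at most six critical points.

For $\psi_j=2\pi j/3$, the product is $1-\frac34\varepsilon^2-\frac14\varepsilon^3\cos3\psi$. It has three equal minima at $\psi=0,\pm2\pi/3$ and three equal maxima at $\psi=\pi,\pm\pi/3$, all nondegenerate.

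The derivative of the logarithm of a critical value of the product with respect to $\psi_0$ is $-\varepsilon\sin\psi/(1-\varepsilon\cos\psi)$. It takes distinct values within each of the two triples. Hence some nearby triangle gives six distinct positive critical values. The monodromy group of $r$ is then transitive and generated by transpositions, so it is $S_6$.

Scaling the triangle by $s\in\mathbb C^*$ turns E3P into $r(y)=s^{-2}$. The generating loops around the critical values can be chosen not to wind around $0$, so they lift to loops in $s$. Therefore $\Gamma$ contains all of $S_6$. □

**Theorem 3.** *For every non-spherical shape, $\Gamma$ is 2-transitive. If the semi-axes are distinct or the ellipsoid is a spheroid, then the solutions of a generic instance cannot be expressed by radicals in the coordinates of the points.*

*Proof.* The first claim follows from Lemmas 7 and 8. A solvable 2-transitive group has prime-power degree [14, Ch. 4]. Both $(d+1)!$ and $3\cdot2^{d-1}$ are divisible by six, so $\Gamma$ is not solvable in these cases. □

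Since a 2-transitive group is primitive, the field generated by one solution has no proper intermediate field over the field of the points. Thus ENP does not split into a succession of equations of lower degree through such a field.

## 6. A candidate list for covering by ellipsoids

We now consider placing ellipsoids of fixed non-spherical shapes so as to maximize the total weight of the covered points of a demand set $\mathcal P\subset\mathbb R^d$. The set has $n$ points with positive weights. The construction is the usual sampling of connected components, and it extends the Candidate List Set (CLS) of [1].

**Definition 2.** For a given shape and a nonempty $T\subset\mathcal P$, let $X_T$ be the set of real placements that vanish on $T$. A CLS for that shape consists of one placement from each connected component of each $X_T$.

**Theorem 4.** *Some optimal solution of the covering problem takes each ellipsoid from its CLS. For fixed $d$ and almost every demand set, each CLS has at most*

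$$(k+1)\delta\binom nN+O(n^{N-1})$$

*elements.*

*Proof.* Let $S\ne\emptyset$ be a set of demand points covered by some placement. Among the placements that cover $S$, choose $F$ so that $T=\{p\in S:F(p)=0\}$ is largest. Translating until a point reaches the boundary shows that $T\ne\emptyset$.

Along any path in $X_T$ starting at $F$, the points of $S\setminus T$ stay strictly inside. Otherwise, the first placement at which one of them reaches the boundary would contradict the choice of $F$. The components of $X_T$ are path-connected, so a member of the CLS covers $S$. Applying this to each ellipsoid of an optimal solution proves the first claim.

The pairs consisting of a placement and $N+1$ points on it form a variety of dimension $(N+1)d-1$. Hence, for almost every demand set, $X_T$ is empty whenever $|T|>N$. For $|T|=N$, Theorem 1 gives $|X_T|\le(k+1)\delta$. For $|T|<N$, the set $X_T$ is defined by equations whose degrees and number of variables are bounded in terms of $d$. By [15], so is its number of components. Summing over $T$ gives the bound. □

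For $d=2$, the leading term is the $6\binom n3$ of [1]. In space, it is $24\binom n6$ for triaxial ellipsoids and $12\binom n5$ for spheroids.

## References

[1] D. Tedeschi, M. Andretta, Algorithms for planar maximum covering location by ellipses problems, preprint.

[2] M. Andretta, E. G. Birgin, Deterministic and stochastic global optimization techniques for planar covering with ellipses problems, European Journal of Operational Research 224 (2013) 23–40.

[3] I. G. Macdonald, J. Pach, T. Theobald, Common tangents to four unit balls in $\mathbb R^3$, Discrete & Computational Geometry 26 (2001) 1–17.

[4] F. Sottile, T. Theobald, Lines tangent to $2n-2$ spheres in $\mathbb R^n$, Transactions of the American Mathematical Society 354 (2002) 4815–4829.

[5] A. Gfrerrer, P. J. Zsombor-Murray, Quadrics of revolution on given points, Journal for Geometry and Graphics 13 (2009) 131–144.

[6] S. Friedland, Inverse eigenvalue problems, Linear Algebra and its Applications 17 (1977) 15–51.

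[7] L.-H. Lim, K. Ye, Degree of the Grassmannian as an affine variety, arXiv:2405.05128.

[8] H. Friedman, S. Hoşten, Grassmann and flag varieties in linear algebra, optimization, and statistics: an algebraic perspective, arXiv:2505.15969.

[9] F. R. Gantmacher, The Theory of Matrices, Vol. 2, Chelsea, 1959.

[10] B. Kostant, S. Rallis, Orbits and representations associated with symmetric spaces, American Journal of Mathematics 93 (1971) 753–809.

[11] R. Pereira, Differentiators and the geometry of polynomials, Journal of Mathematical Analysis and Applications 285 (2003) 336–348.

[12] J. Harris, Galois groups of enumerative problems, Duke Mathematical Journal 46 (1979) 685–724.

[13] M. Reid, The Complete Intersection of Two or More Quadrics, Ph.D. thesis, University of Cambridge, 1972.

[14] J. D. Dixon, B. Mortimer, Permutation Groups, Springer, 1996.

[15] J. Milnor, On the Betti numbers of real varieties, Proceedings of the American Mathematical Society 15 (1964) 275–280.
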